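# The Hit Rate of Similarity Caching Is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A similarity cache answers a request with the closest stored item, provided that item is close enough. For a large LRU cache, the TTL approximation gives the steady-state hit rate quickly and accurately, and recent work has sought a counterpart for the similarity caching policy SIM-LRU. We show that no such counterpart is accurate on all inputs unless P = PSPACE. We consider the independent reference model, Euclidean dissimilarity and $N$ equally popular items. For some constant $\gamma>0$, it is PSPACE-complete to distinguish a steady-state hit rate below $N^{-\gamma}$ from one above $1-N^{-\gamma}$ in dimension $O(\log N)$. In dimension three, additive error $\gamma$ is already PSPACE-hard. In every fixed dimension $D\ge3$, approximation within a factor $2^{\gamma D}$ is PSPACE-hard, while a closed formula achieves a factor $54\cdot13^D$.

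## I. Introduction

Many services can answer a query with the result of an earlier, similar query. Caches that exploit this were introduced for image retrieval [1] and contextual advertising [2], and are now placed in front of large language models [3]. The basic policy is SIM-LRU [2]. It serves a request with the closest cached item within a threshold, and otherwise behaves like LRU. Sizing such a cache requires its hit rate.

For classic LRU under the independent reference model (IRM), this problem is well understood. The stationary distribution is explicit and easy to sample [4]. The TTL approximation [5], [6] reduces the computation to one scalar equation, and it is asymptotically exact under broad conditions [5], [7], [8].

Ben Mazziane, Alouf, Neglia and Menasche [9] extended the TTL approximation to SIM-LRU and to its randomized version RND-LRU. Their fixed-point algorithm treats the presence of different items as independent and performs well in experiments. They left open how to account for the mutual exclusion of similar items, and how the error behaves asymptotically. Their later paper [10] gives conditions under which the iteration converges, which is a different matter from its accuracy.

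The hardness results that we know for similarity caching concern optimization. Finding the best static allocation [11] or the best offline policy [3] is NP-hard. These results leave open whether a given simple policy can be evaluated. Intractability of long-run behaviour is known for more programmable models, such as constrained random walks [12] and Markov chains described by circuits [13].

In this paper we determine the worst-case complexity of the steady-state hit rate of SIM-LRU under the IRM. Unless P = PSPACE, the following hold for Euclidean catalogues.

- In logarithmic dimension, no polynomial-time estimator can tell a cache that almost always hits from one that almost always misses.
- In dimension three, no polynomial-time estimator has an error that vanishes uniformly as the cache grows.
- In fixed dimension $D\ge3$, the best polynomial-time approximation factor is $2^{\Theta(D)}$.

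The lower bounds apply to the algorithms of [9], [10] run for polynomially many steps, and to every efficient refinement of them.

The cause is the coupling pointed out in [9]: the refresh rate of an item depends on which other items are cached. One item can take requests away from another and so shorten its stay by an exponential factor. We use this effect to build logic gates, and from them a computer that runs on i.i.d. requests and recovers from any state.

Sec. II fixes the model. Sec. III states the results and proves the upper bounds. Sec. IV builds the computer, Sec. V turns its output into a hit rate, and Sec. VI concludes.

**Table I: Notation**

| Variable | Description |
|---|---|
| $I$, $N$, $D$ | catalogue, its size and its dimension |
| $C$, $d$ | cache capacity and similarity threshold |
| $\lambda_n$, $\Lambda$ | request rate of item $n$ and total request rate |
| $\mathcal N[n]$ | items within distance $d$ of $n$, including $n$ |
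| $o_n$ | stationary probability that $n$ is cached |
| $H$ | stationary probability that a request is a hit |

## II. Background, Notation and Assumptions

### A. Similarity Caching

The catalogue is a finite set $I\subset\mathbb Q^D$. Two distinct items are *neighbours* if their Euclidean distance is at most $d$. SIM-LRU keeps a list of at most $C$ items, initially empty.

A request for $n$ is a *hit* if some item of $\mathcal N[n]$ is cached. The closest such item then moves to the front, with ties broken by a fixed order. Otherwise the request is a *miss*. Item $n$ is inserted at the front, and the last item is evicted if the list is too long. In both cases we say that the request *touches* the item placed at the front.

Two facts follow directly.

- **(F1)** No two cached items are neighbours. Item $n$ can be touched only by requests for items of $\mathcal N[n]$.
- **(F2)** An item is evicted exactly when $C$ other distinct items have been touched since its own last touch.

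### B. Our Assumptions

Requests form independent Poisson processes with rational rates $\lambda_n>0$. We consider instances whose Markov chain has a unique stationary distribution. By the PASTA property, requests see this distribution. Approximating $H$ within a factor $\alpha$ means returning a number in $[H/\alpha,H]$.

The letter $c$ denotes positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are absolute.

## III. Complexity of the Hit Rate

### A. Main Results

**Theorem 1.** *The hit rate $H$ of SIM-LRU can be computed to polynomially many bits in polynomial space. There is a constant $\gamma>0$ such that each of the following tasks is PSPACE-hard, even when all items have the same request rate:*

*(i) distinguishing $H\le N^{-\gamma}$ from $H\ge1-N^{-\gamma}$, for $D=O(\log N)$;*

*(ii) computing $H$ with additive error $\gamma$, for $D=3$;*

*(iii) approximating $H$ within a factor $2^{\gamma D}$, for any fixed $D\ge3$.*

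SIM-LRU is a special case of RND-LRU, so the lower bounds also hold for RND-LRU when its acceptance probabilities are part of the input.

The dependence on $D$ in (iii) is optimal up to the constant in the exponent. Greedily choose a maximal set of items at pairwise distances greater than $d/2$, and assign each item to a closest chosen item. This partitions $I$ into *cells* of diameter at most $d$. (Such partitions are used for offline policies in [3].) Let $P_j$ be the probability that a request falls in cell $j$, and set
$$\widehat H=\sum_j P_j\min(1,CP_j).$$

**Theorem 2.** *Every instance in dimension $D$ satisfies $0.3\,\widehat H\le H\le16\cdot13^D\,\widehat H$.*

### B. Upper Bounds

*Polynomial space.* The stationary distribution solves a linear system of exponential size whose entries are computable in polynomial time. By Cramer's rule, $H$ is a ratio of two determinants. Determinants and division have uniform circuits of polylogarithmic depth [14], and such circuits can be evaluated in polylogarithmic space [15]. This gives the first assertion of Theorem 1.

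*Proof of Theorem 2.* By (F2), any $C+1$ consecutive requests include at most one miss per cell. Hence, by concavity in $t$,
$$H\ge\frac1{C+1}\sum_jP_j\sum_{t=0}^{C}\bigl(1-(1-P_j)^t\bigr)\ge\frac12\sum_jP_j\bigl(1-(1-P_j)^C\bigr)\ge0.3\,\widehat H .$$

For the upper bound, write $i\sim j$ if the centres of cells $i$ and $j$ are within $3d$. Items within $2d$ of each other lie in related cells. Packing balls of radius $d/4$ shows that each cell is related to at most $13^D$ cells. Put $Q_j=\sum_{i\sim j}P_i$. The rearrangement inequality, applied to each pair $\{i,j\}$, gives
$$B:=\sum_jP_j\min(1,CQ_j)\le\sum_j\sum_{i\sim j}P_j\min(1,CP_i)\le13^D\widehat H .$$
It remains to prove $H\le16B$.

Suppose first that some cache state has hit probability at least $1/2$. Split the items it serves into at most $C$ groups, according to the serving item. Groups of probability at least $1/(4C)$ have total probability at least $1/4$. Their items lie in cells with $CQ_j\ge1/4$. Thus $B\ge1/16$.

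Otherwise every request is a miss with conditional probability at least $1/2$. Charge each hit to the request that last touched the serving item. The two requests lie in related cells, and fewer than $C$ misses separate them. By Wald's identity, each request is charged for at most $2CP_j$ hits in cell $j$ on average. Hits in cell $j$ therefore have frequency at most $\min(P_j,2CP_jQ_j)$, and $H\le2B$. ∎

## IV. Computing with a Similarity Cache

Fix a language in PSPACE and an input word. Let $\beta\in\{0,1\}$ indicate whether the word belongs to the language. We construct, in polynomial time, one instance for each part of Theorem 1. We use unequal rates for now and equalize them in Sec. V-B.

The parameter $\Delta_0$ is a multiple of $1000$ and exceeds a sufficiently large absolute constant. Put
$$\eta=1/\Delta_0,\qquad w=\Delta_0/1000,\qquad L=\Delta_0^2 .$$

### A. From Networks to Items

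A *network* is a directed graph with three kinds of nodes.

- An *inverter* has one input and at most two outputs. An inverter without outputs is a *leaf*.
- A *NAND gate* has two inputs and one output.
- A *register* has one input and one output. It negates its input, but more slowly than an inverter.

Inverters and NAND gates are called *gates*. Each node $v$ has a scale $\Delta_v\ge\Delta_0$, and leaves have scale $\Delta_0$. Along an arc $u\to v$ we have $\Delta_u=\Delta_v$, except that $\Delta_u=2\Delta_v$ is allowed when $v$ is an inverter.

A network defines the following items. There are no neighbour relations other than those listed.

*a) Actors.* Node $v$ has two neighbouring *actors* $v^0,v^1$, each of rate $\eta$. The node *shows* $b$ when $v^b$ is cached. It may show nothing.

*b) Tokens.* Each arc $u\to v$ has, for each $b\in\{0,1\}$, a *token* of rate $\Delta_u$. Its neighbours, in order of increasing distance, are $u^b$, $v^b$ and a helper. Every token, including those defined below, has its own *helper*. This is an item of rate $\eta$ with no other neighbour, and it is the token's farthest neighbour.

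*c) Pads.* The *base* of an actor consists of its tokens on outgoing arcs and, if needed, one private token called its *pad*. The pad's rate is chosen so that the base has total rate

- $2.5\Delta_v$ for both actors of a register;
- $\Delta_v$ for the actor $v^0$ of a NAND gate;
- $2\Delta_v$ for every other actor.

*d) Leaves.* Each leaf $y$ has one more token $\zeta$, a neighbour of $y^1$. In a *plain* leaf, $\zeta$ has rate $1$.

In an *amplified* leaf, $\zeta$ has rate $w$, and there are also a *hub* $z$ of rate $\eta$ and $\Delta_0^4$ *spokes* of rate $\Delta_0^{-2}$ each. The spokes thus have total rate $L$. The neighbours of $z$ are its spokes, $y^0$ and $\zeta$. The hub is the closest neighbour of $\zeta$.

The *tokens of an actor* are the tokens adjacent to it. There are at most four. Their rates lie in $[1,2\Delta_v]$ and sum to at most $4.01\Delta_v$.

Assign a bit to each input of $v$, and let $b$ be the value that $v$ computes from these bits. The construction has two properties.

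- **(P1)** While $v^b$ is cached and no input shows the opposite of its bit, $v^b$ is touched by every request for a fixed set of its tokens of total rate at least $3\Delta_v$.
- **(P2)** While every input shows its bit, the tokens whose requests can touch $v^{1-b}$ belong to a fixed set of total rate at most $2.01\Delta_v$ for a gate, or $2.5\Delta_v$ for a register.

Indeed, a cached actor receives all requests for its base. For each input with bit $1-b$, the actor $v^b$ also receives its token on that arc, whereas $v^{1-b}$ loses its token on that arc to the input. There is at least one such input, and there are two when $v$ is a NAND gate and $b=0$.

### B. The Network and Its Embedding

**Lemma 1.** *One can construct in polynomial time a circuit for a map $G:\{0,1\}^m\to\{0,1\}^m$ such that $G(x)$ differs from $x$ in exactly one bit, and $x_1=\beta$ for every $x$ on a cycle of $G$.*

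*Proof.* Take a polynomial-space Turing machine for the language. Define a map $F$ on triples consisting of an answer bit, a counter and a configuration. It increments the counter modulo a power of two exceeding the running time. It also performs one machine step, leaving halting and invalid configurations unchanged. When the counter wraps, it records in the answer bit whether the configuration is accepting, and restores the initial configuration. From any start, the answer bit equals $\beta$ forever after two wraps.

The map $G$ acts on two triples $X,Y$ and a phase bit. In phase $0$ it corrects the first bit where $Y$ differs from $F(X)$. In phase $1$ it corrects the first bit where $X$ differs from $Y$. If there is nothing to correct, it flips the phase. Let $x_1$ be the answer bit of $X$. ∎

*a) The machine.* Draw a NAND circuit for $\neg G_1,\dots,\neg G_m$ on the square grid, from left to right, with inputs and outputs in the same vertical order. Remove crossings with the standard planar crossover [16], [17]. Place a register before each input. Connect output $i$ to register $i$ by nested wires passing below the circuit, with wire $1$ outermost.

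Let the grid spacing be $2720=17\cdot160=16\cdot170$. Cut each used grid segment into either $17$ arcs of length $160$ or $16$ arcs of length $170$. All endpoints other than NAND gates and registers are inverters, including the fan-out points. The choice between $16$ and $17$ lets each wire transmit or negate its signal as required.

We call this network the *machine*. Its gates form an acyclic graph, and register $i$ computes $G_i$. Let $k$ be its number of nodes. By padding, we may take $k$ larger than any given constant. All its nodes have a common scale $\Delta\ge100k$, specified below. A branch leads upwards from the output wire of register $1$ to the leaves. Every path from register $1$ to a leaf is given an even number of arcs.

*b) The leaves.* In instance (i), the branch ends after one grid segment in a single amplified leaf, and $\Delta=\Delta_0=1000k^2$.

In instances (ii) and (iii), $\Delta_0$ is a constant and the branch feeds an H-tree [18]. Let $J$ be the least integer with $2^{\lfloor J/2\rfloor}\ge k$. Level $h\in\{1,\dots,J\}$ of the tree consists of $4^{J-h}$ H-shaped connectors with $O(2^h)$ nodes each. The tips of a connector are the centres of four connectors one level down. The tips at level $1$ are the $M=4^J$ leaves. They are plain in (ii) and amplified in (iii).

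Level $h$ has scale $\Delta_h=2^{\lfloor h/2\rfloor}\Delta_0$. The machine and the branch have scale $\Delta=\Delta_J$. Summing over levels shows that, spokes aside,
$$\text{there are }O(M)\text{ items, of total rate }O(M\Delta_0).\tag{1}$$

*c) Coordinates.* Set $d=100$. Items associated with $b=1$ lie above the plane of the drawing, and those associated with $b=0$ lie below it.

- Actors lie over their node, at heights $\pm45$.
- Arc tokens lie over the point of the arc at distance $75$ from its tail, at heights $\pm60$.
- Pads are placed in the same way, in an unused grid direction at their node.
- Helpers lie over their token, at heights $\pm158$.

An arc token is then at distance about $76.5$ from its tail actor, $86.3$ or $96.2$ from its head actor, and $98$ from its helper. It is at least $105$ from every item on the other side of the plane. Distinct planar positions of tokens are at least $75\sqrt2>106$ apart, and helpers are at least $113$ from all actors.

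At a leaf, use local coordinates in which the wire arrives along the negative first axis and the pads lie over the second axis. Put $\zeta$ at $(95,0,60)$ and the hub, if any, at $(95,0,-30)$. The hub is at distance $90$ from $\zeta$, about $96.2$ from $y^0$, and more than $120$ from $y^1$. The distance from $\zeta$ to $y^1$ is about $96.2$.

Only the spokes need more than three coordinates. Each is displaced from its hub by a vector $(\pm a,\dots,\pm a)$ in the other $D-3$ coordinates, where $a$ is rational and $90\le a\sqrt{D-3}\le99$. We choose sign patterns at pairwise Hamming distance at least $(D-3)/3$. Each spoke is then more than $103$ from every item except its hub. The greedy Gilbert–Varshamov construction finds enough patterns in time $2^{O(D)}$ provided that
$$\Delta_0^4\le e^{(D-3)/18}.\tag{2}$$
These coordinates realize exactly the neighbour relations and preferences of Sec. IV-A.

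### C. The Characteristic Time

Add $C^2$ isolated *cold* items of equal rates and total rate $\nu$. Requests for $C$ given cold items lead from every state to the same state, so the stationary distribution is unique. Hits on cold items occur at rate at most $\nu/C$.

In an instance with hubs, let $K$ be the number of items that are neither cold nor spokes of a given hub. We choose $\nu$ and designate a *pool* of items as follows.

- In (i), $\nu=L/k$. The pool consists of the cold items and the spokes.
- In (ii), $\nu=1000\lceil\Lambda'\rceil$, where $\Lambda'$ is the total rate of the non-cold items. The pool consists of the cold items.
- In (iii), $\nu=1000\lceil\Lambda'+KL\rceil$. The pool again consists of the cold items.

Let $\mu$ be the pool's total rate, and set $C=1.005\mu$. For large $k$ we have $\mu\ge\Delta^2$, and the items outside the pool have total rate at most $\mu/1000$.

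Call a time interval $U$ *regular* if it satisfies two conditions.

- **(R1)** Each subinterval of length $1$ contains fewer than $C$ requests.
- **(R2)** Each subinterval of length $1.01$ contains requests for $C$ distinct pool items.

Chernoff bounds on a time grid of mesh $0.001$ give, for $|U|\ge1$,
$$\Pr(U\text{ is not regular})\le|U|e^{-cC}.\tag{3}$$

By (F2) and (R1), a touched item stays cached for at least one time unit. This remains true if one extra request is added. By (F2) and (R2), an item left untouched for $1.01$ time units is out of the cache. In instance (i), this second conclusion requires the hub to be absent, so that a spoke request touches the requested spoke.

### D. Behaviour of One Node

Properties (P1) and (P2) suggest that a correct actor survives for a time of about $e^{3\Delta_v}$, and an incorrect actor of a gate for about $e^{2\Delta_v}$. The difficulty is that tokens are items too. A token can enter the cache and block an actor. The helpers remove such blockages.

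Put $\theta_v=e^{2.2\Delta_v}$ for a gate and $\theta_v=e^{2.7\Delta_v}$ for a register.

**Lemma 2.** *For each node $v$ and interval $U$ with $|U|\ge1$, there is an event $W_v(U)$, determined by the requests in $U$ and failing with probability at most $|U|e^{-2.9\Delta_v}$, with the following property.*

*Suppose that $W_v(U)$ holds and $U$ is regular. Suppose also that the hub of $v$, if any, is absent during $U$; in instance (i), suppose that the only hub is absent. Assign bits to the inputs of $v$, and let $b$ be the value computed from them. Then:*

*(a) If $[t-1,t]\subset U$ and no input shows the opposite of its bit during $[t-1,t)$, then $v^b$ is not evicted at time $t$.*

*(b) If every input shows its bit throughout $[s,t]\subset U$, then $v$ shows $b$ throughout $[s+\theta_v,t]$.*

*(c) In every subinterval of $U$ of length $e^{2.2\Delta_v}$, there is a time at which $v$ shows a value.*

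*Proof.* A Poisson process of rate $r$ has an empty unit subinterval in $U$ with probability at most
$$(1+r|U|)e^{-r}.\tag{4}$$
Call a unit interval a *silence* of $v$ if some set of tokens of one of its actors, of total rate at least $3\Delta_v$, receives no request in it. We include in $W_v(U)$ that $U$ contains no silence. By (4), this fails with probability $O(\Delta_v)|U|e^{-3\Delta_v}$. Together with (P1) and (R1), it implies (a).

For (b) and (c), fix an actor $a$ of $v$, and let $\bar a$ be the other one. Fix $R\in\{2.01,2.5\}$ and a set $Z$ of tokens of $\bar a$ of total rate at most $R\Delta_v$. Let $\tau_1,\dots,\tau_p$ be the tokens of $a$, with rates $w_1\le\dots\le w_p$, where $p\le4$. We define request patterns $E_0,\dots,E_p$ on intervals of lengths $\ell_0,\dots,\ell_p$.

*The basic pattern.* Put $\ell_0=2$. The pattern $E_0$ on $[0,2]$ requires:

- no request for $Z\cup\{a\}$ in $[0,1.01]$;
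- no request for $\bar a$, or for the hub of $v$, in $[0,2]$;
- a request for $a$ in $(1.01,2]$.

Its probability is at least $\ell_0r_0$, where $r_0=c\eta e^{-1.01R\Delta_v}$.

*Clearing a token.* A slot $[0,2]$ is *clearing* for $\tau_i$ if no item of $\mathcal N[\tau_i]$ is requested in $[0,1.01]$, and the helper of $\tau_i$, but not $\tau_i$ itself, is requested in $(1.01,1.02]$. This has probability at least $c\eta e^{-1.02w_i}$. In such a slot, $\tau_i$ is absent at time $1.01$, and its helper is then touched.

The clearing is *sustained* up to time $t$ if $\tau_i$ is requested in every interval $[1.02+0.01j,\ 2.01+0.01j]$, $j\ge0$, that ends by $t$. In that case each request for $\tau_i$ up to time $t$ comes within one time unit of the previous one, or of the helper's request. By induction, it finds a neighbour of $\tau_i$ in the cache. So $\tau_i$ stays out up to time $t$.

*The nested patterns.* Put $\ell_i=2\ell_{i-1}\lceil e^{0.99w_i}/\ell_{i-1}\rceil$. Since the rates are sorted, $2e^{0.99w_i}\le\ell_i\le100e^{0.99w_i}$. Cut the first half of an interval of length $\ell_i$ into slots of length $2$, and the second half into blocks of length $\ell_{i-1}$. The pattern $E_i$ requires:

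1. some slot of the first half is clearing for $\tau_i$;
2. the first such clearing is sustained to the end of the interval;
3. $E_{i-1}$ occurs in some block of the second half.

By induction, an occurrence of $E_i$ contains an occurrence of $E_0$ during which none of $\tau_1,\dots,\tau_i$ is cached.

We claim that $\Pr(E_i)\ge\ell_ir_i$, with $r_i=c\eta e^{-0.03w_i}r_{i-1}$. Condition 1 has probability at least $c\eta e^{-0.03w_i}$.

Given the first clearing slot, the later requests for $\tau_i$ still form a Poisson process. Condition 2 is an intersection of at most $100\ell_i$ increasing events. Increasing events are positively correlated, by Harris's inequality [19]. Its conditional probability is therefore at least $(1-e^{-0.99w_i})^{100\ell_i}\ge c$.

Condition 3 concerns only the second half and does not involve requests for $\tau_i$. It is thus independent of conditions 1 and 2. Since $w_i\le2\Delta_v$, we have $\ell_ir_{i-1}\le1$, so condition 3 has probability at least $\ell_ir_{i-1}/4$. This proves the claim.

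*Conclusion.* Recall that $\sum_iw_i\le4.01\Delta_v$ and $\eta\ge1/\Delta_v$. We obtain $r_p\ge e^{-2.16\Delta_v}$ for $R=2.01$, and $r_p\ge e^{-2.66\Delta_v}$ for $R=2.5$.

Cut $U$ into windows of length $e^{2.2\Delta_v}/3$ in the first case and $e^{2.7\Delta_v}/3$ in the second. A window contains no occurrence of $E_p$ with probability at most $\exp(-e^{0.03\Delta_v})$. We include in $W_v(U)$ that every complete window contains one, for each of the boundedly many choices of $a$, $R$ and $Z$. The stated probability bound follows.

Each window now contains an occurrence of $E_0$ during which no token of $a$ is cached. At the request for $a$, either $\bar a$ is cached or $a$ is touched. Taking $Z=\emptyset$ and $R=2.01$ proves (c).

For (b), take $a=v^b$, the set $Z$ from (P2), and a window inside $[s+1,s+\theta_v]$. During the first $1.01$ time units of $E_0$, the actor $\bar a$ is untouched. It is therefore absent when $a$ is requested, and $a$ is touched. By (a), $a$ then stays until time $t$. ∎

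### E. Behaviour of the Network

Put $T=e^{2.75\Delta}$ and $T_0=e^{2.75\Delta_0}$.

**Lemma 3.** *For each leaf $y$ there is an event $\mathcal G$, of probability at least $1-e^{-\Delta_0/50}$, with the following property. If $\mathcal G$ holds and the hub of $y$, if any, is absent during $[-T_0,0)$, then $y$ shows $\beta$ throughout $[-1,4]$. This is true for every cache state at time $-T$, and also when an extra request is added at time $0$.*

*After time $0$, the event $\mathcal G$ depends only on the token requests and on the arrival times of the aggregate request process.*

*Proof.* Let $U=[-T,0)$, $\theta=e^{2.2\Delta}$ and $g=(k+1)\theta$. In instance (i) we have $T=T_0$, so the hub is absent throughout $U$.

Call $t$ a *lapse* of a register actor if its base receives no request in $[t-1,t)$. Under (R1), a register actor can be evicted only at a lapse. By (4), a given unit interval contains a lapse of a given actor with probability at most $e^{-2.49\Delta}$. Distinct actors have disjoint bases, so their lapses are independent.

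We first require that:

- $U$ is regular, and $W_v(U)$ holds for every node of the machine;
- there is no lapse in $[-T+1,-T+1+g]$;
- no two lapses of distinct register actors in $U$ are within time $g$ of each other.

The last condition fails with probability $O(k^2Tg)e^{-4.98\Delta}=O(k^3)e^{-0.03\Delta}$. By (3) and Lemma 2, the three conditions together fail with probability at most $e^{-\Delta/40}$.

*a) Recovery from any state.* Say that the machine is *settled at $x$* at time $s$ if, throughout $[s-1,s]$, the registers show $x$ and all gates show the values computed from $x$.

No register actor is evicted during $[-T+1,-T+1+g]$. By Lemma 2(c), all registers show values by time $-T+1+\theta$. Apply Lemma 2(b) to the gates in topological order. The machine is then settled at some $x$ at time $-T+1+g$.

*b) One step.* Suppose that the machine is settled at $x$ at time $s$. Let $i$ be the unique index with $G_i(x)\ne x_i$. Let $\sigma$ be the first later time at which register $i$ shows $1-x_i$.

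All other nodes of the machine keep their values up to $\sigma$, because the first eviction among their actors would contradict Lemma 2(a). Hence $\sigma\le s+e^{2.7\Delta}$, by Lemma 2(b).

Let $\sigma'$ be the last eviction of the old actor of register $i$ before $\sigma$. By Lemma 2(c), $\sigma-\sigma'\le\theta$. The time $\sigma'$ is a lapse of that actor, so no other register actor is evicted during $[\sigma',\sigma'+g]$. The registers therefore show $G(x)$ throughout $[\sigma,\sigma+k\theta]$, whatever transient values the gates take. By Lemma 2(b), the machine is settled at $G(x)$ at time $\sigma+k\theta$.

Thus a step takes at most $2e^{2.7\Delta}$, and all registers other than $i$ keep their values during it. The latter statement also holds, by the same argument, for a step cut short at time $0$.

After $2^m$ steps the orbit is on a cycle of $G$. Since $\Delta\ge100k\ge100m$, this happens before time $-T/2$. By Lemma 1, register $1$ shows $\beta$ throughout $[-T/2,0)$.

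*c) Propagation to the leaf.* Let $v_1,\dots,v_q=y$ be the inverters on the path from register $1$. Put $t_j=1+\sum_{i\ge j}\theta_{v_i}$, so that $t_1\le T/2$, $t_q\le T_0$ and $t_{q+1}=1$. We require $W_{v_j}([-t_j,0))$ for every $j$. By Lemma 2(b) and induction, $v_j$ shows its correct value throughout $[-t_{j+1},0)$.

In the tree, the path has $O(2^h)$ nodes at level $h$, counting the nodes before the tree in level $J$. For each of them, $t_j=O(2^h)e^{2.2\Delta_h}$. As $2^h\le\Delta_h^2$, these requirements fail with probability at most
$$\sum_hO(\Delta_h^4)\,e^{-0.7\Delta_h}\le e^{-\Delta_0/2}.$$
In instance (i) the path has $O(k)$ nodes of scale $\Delta_0$, and the same bound holds.

*d) The interval $[0,4]$.* Finally, we require (R1) on $[-1,4]$, no silence of a path node in $[-1,4]$, and no lapse of register $1$ in $[0,4]$. By (3) and (4), these fail with probability at most $e^{-\Delta_0}$. When they hold, (P1) and the definition of a lapse rule out a first eviction among the actors shown on the path. Let $\mathcal G$ be the intersection of all the requirements. ∎

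## V. From the Output Bit to the Hit Rate

### A. Occupancy of a Hub

In instance (i), a cached hub changes the characteristic time drastically, and Lemma 3 says nothing about that situation. We therefore need bounds on the hub's exit that hold whatever the network does. The answer $\beta$ will control only its entry.

Put $\rho=\nu/(\nu+L)$. Instances (i) and (iii) both satisfy
$$\nu+L\le C-K,\qquad C\le1.005(\nu+L),\qquad\rho^{-K}\le e^{w/2}.\tag{5}$$
For the last inequality, in (i) we have $\rho^{-K}=(k+1)^{O(k)}$ and $w=k^2$. In (iii) we have $\rho^{-K}\le e^{KL/\nu}\le e$. The first inequality also gives $\rho^{C-K}\le e^{-L}$.

**Lemma 4.** *Every hub $z$ satisfies $|o_z-\beta|\le e^{-w/3}$.*

*Proof.* In this proof, "spoke" means a spoke of $z$. Observe the stationary system from a spoke request at time $0$. Let $Y$ indicate that this request finds $z$ cached, and let $Y'$ indicate the same for the next spoke request. By PASTA, both have mean $o_z$. Hence
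$$\varphi:=\Pr(Y=1,Y'=0)=\Pr(Y=0,Y'=1).$$

*a) Exit.* A cached hub is touched by every request for a spoke or for $\zeta$. By (F2), its eviction requires a run of $C-K$ cold requests with no such request in between. The run may be taken to start at time $0$ or at a request for $\zeta$ before the next spoke request. The expected number of these starting points is $1+w/L\le2$. By (5),
$$\varphi\le2\Bigl(\frac{\nu}{\nu+L+w}\Bigr)^{C-K}\le2\rho^{C-K}e^{-0.99w}.\tag{6}$$

Conversely, consider the requests after time $0$ for cold items and for items of $\mathcal N[z]$. Suppose that the first $C$ are for distinct cold items, and that the first request in $\mathcal N[z]$ is for a spoke. Then $Y'=0$. A sequence of $C$ cold requests has no repetition with probability at least $1/2$. The total rate of $\mathcal N[z]$ is $L+w+2\eta$. Therefore
$$\varphi\ge c\,o_z\Bigl(\frac{\nu}{\nu+L+w+2\eta}\Bigr)^{C}\ge c\,o_z\,\rho^Ce^{-1.005w}.\tag{7}$$

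*b) The state of the leaf.* Let $\mathcal A$ be the event that $\mathcal G$ holds for the leaf $y$ of $z$, and that $z$ is absent during $[-T_0,0)$.

If $z$ is evicted during $[-T_0,0)$, then some spoke request in $[-T_0,0]$ is separated from the previous one by at least $C-K$ cold requests. The expected number of such spoke requests is $(1+LT_0)\rho^{C-K}\le e^{-\Delta_0}$. With Lemma 3 and $\Delta_0/50=20w$, this gives
$$\Pr(Y=0,\ \mathcal A\text{ fails})\le2e^{-20w}.\tag{8}$$

Merge the requests after time $0$ for cold items, spokes and $z$ into one Poisson process with i.i.d. labels. By the last assertion of Lemma 3, the labels are independent of $(Y,\mathcal A)$.

*c) Entry when $\beta=0$.* If $Y=0$, the request at time $0$ touches a spoke. For $z$ to enter before the next spoke request, all spokes must leave, including the last one touched. This requires at least $C-K$ cold requests before the next spoke request. That event is determined by the labels and has probability $\rho^{C-K}$.

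Given this event, the next spoke request comes before time $4$, except with probability $e^{-cC}+e^{-L}\le e^{-\Delta_0}$. On $\mathcal A$, the actor $y^0$ blocks $z$ until time $4$. By (8),
$$\varphi\le3\rho^{C-K}e^{-20w}.$$
Comparison with (7), using (5), gives $o_z\le e^{-w/3}$.

*d) Entry when $\beta=1$.* Require that the first $C$ labels are distinct cold items, that the first non-cold label is $z$, and that the second is a spoke. This has probability at least $c\rho^C\eta/L$.

Given this event, except with probability $e^{-\Delta_0}$, the first $C$ arrivals occur by time $2$ and each of the next two non-cold arrivals takes at most one further time unit. Suppose that $\mathcal A$ holds as well. When $z$ is requested, all spokes have been evicted. Moreover $y^1$ is cached, so $y^0$ and $\zeta$ are absent. Thus $z$ enters, and by (R1) it is still cached at the next spoke request. By (8),
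$$\varphi\ge c\rho^C\Delta_0^{-3}\bigl(1-o_z-3e^{-20w}\bigr).$$
Comparison with (6), using (5), gives
$$1-o_z\le3e^{-20w}+O(\Delta_0^3)e^{-0.49w}\le e^{-w/3}.\qquad∎$$

### B. Proof of the Lower Bounds in Theorem 1

*a) Equal popularities.* All rates are polynomially bounded integer multiples of $\lambda_*=(\Delta_0C)^{-2}$. Replace each item $n$ by a cluster of $\lambda_n/\lambda_*$ distinct points of rate $\lambda_*$, all within distance $0.01$ of $n$. The margins in Sec. IV-B preserve all neighbour relations and all token preferences. At most one point of each cluster is cached.

The clusters therefore evolve like the original items, with one possible exception: a request for an item other than a token may choose differently among its cached neighbours. No argument in this paper uses that choice. The stationary distribution is still unique, and the size $N$ of the new catalogue is polynomial in $k$.

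*b) Part (i).* Condition (2) holds with $D=O(\log k)=O(\log N)$. The spokes carry a fraction $1-O(1/k)$ of all requests. If $\beta=1$, Lemma 4 gives
$$H\ge Lo_z/\Lambda=1-O(1/k).$$
When the hub is absent, a spoke request is a hit only if that spoke is cached. Such hits occur at rate at most $C\Delta_0^{-2}=O(1)$. So if $\beta=0$, Lemma 4 gives $H=O(1/k)$. Since $N\le k^{O(1)}$, this proves (i).

*c) Part (ii).* The instance has no spokes and lies in $\mathbb Q^3$. We compare the miss rates $\Lambda(1-H)$ for the two answers.

Let $\beta=1$. By (1), actors and helpers have total rate $O(M/\Delta_0)$. Under (R1), a token requested during the last time unit produces a hit. Thus a token of rate $r\ge\Delta_0$ produces misses at rate at most $r(e^{-r}+e^{-cC})$. By Lemma 3, each token $\zeta$ has its neighbour $y^1$ cached with probability at least $1-e^{-\Delta_0/50}$. For a large enough absolute constant $\Delta_0$, we get
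$$\Lambda(1-H)\le\nu+0.05M .$$

Let $\beta=0$, and fix a leaf $y$. With probability greater than $0.35$, none of $\zeta$, its helper and $y^1$ is requested during $[-1.01,0)$. Under (R2), $\zeta$ and its helper are then absent at time $0$. On $\mathcal G$, so is $y^1$. Hence each $\zeta$ produces misses at rate at least $0.3$, and
$$\Lambda(1-H)\ge\nu-1+0.3M .$$

By (1), $\Lambda=O(M\Delta_0)$. The two cases give computable bounds on $H$ that differ by an absolute constant. This proves (ii).

*d) Part (iii).* For $D$ above a suitable constant, let $\Delta_0$ be the largest multiple of $1000$ satisfying (2). Then $\Delta_0\ge2^{cD}$. If $\beta=1$, Lemma 4 gives
$$\Lambda H\ge M\Delta_0^2/2 .$$

Let $\beta=0$, and fix a hub. Under (R2), each of its cached spokes was touched in the last $1.01$ time units, by a request for a spoke or for the hub. By (3), the expected number of its cached spokes is $O(L)$. Requests for its spokes therefore hit at rate at most $Lo_z+O(L)\Delta_0^{-2}=O(1)$. Together with (1), this gives
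$$\Lambda H=O(M\Delta_0).$$

The ratio between the two bounds is at least $c\Delta_0$. For small $\gamma$, this exceeds $2^{\gamma D}$ for all $D$ above a constant. For the finitely many smaller $D\ge3$, part (ii) gives a constant ratio greater than one, which suffices after decreasing $\gamma$. ∎

### C. Consequence for Simulation

The construction also gives a statement that needs no complexity assumption.

**Corollary 1.** *For some $\gamma>0$, there are arbitrarily large instances with equal popularities and $D=O(\log N)$ such that $H\ge1-N^{-\gamma}$, while a cache started empty has expected hit fraction at most $N^{-\gamma}$ over its first $\lfloor e^{N^\gamma}\rfloor$ requests.*

*Proof.* Take instance (i) with $\beta=1$. A spoke is requested before the hub, except with probability at most $\eta/L$. After that, the hub can enter only if two consecutive spoke requests are separated by $C-K$ cold requests. This has probability at most $e^{-L}$ per spoke request. So the hub stays out for the first $e^{L/2}$ requests with probability $1-O(1/k)$. While it is out, each request hits with conditional probability $O(1/k)$. ∎

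## VI. Conclusion

Under the IRM, the steady-state hit rate of SIM-LRU can be computed in polynomial space and is PSPACE-hard to approximate, even for equally popular items in Euclidean space. Unless P = PSPACE, no efficient extension of the TTL approximation is asymptotically exact on all catalogues in dimension three. Under the same assumption, the best efficient approximation factor in fixed dimension $D\ge3$ is $2^{\Theta(D)}$.

These are worst-case results about the steady state, and the constant $\gamma$ is small. They do not contradict the accuracy observed in [9], [10], and the hit rate over a polynomial horizon can always be estimated by simulation. They do show that a proof of asymptotic accuracy needs more than large capacity, equal popularities and bounded dimension. A condition on the mixing time is a natural candidate.

Three cases remain open: dimensions one and two, a gap close to one in constant dimension, and RND-LRU with a fixed, strictly decreasing acceptance probability.
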